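# Tight time bounds for relaxed factored multi-marginal optimal transport under the exponential time hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MMOT-DC problem of Tran, Janati, Redko, Flamary and Courty replaces a factorization constraint on a multi-marginal coupling by a Kullback–Leibler penalty of weight $\varepsilon$. We determine how fast it can be solved globally, for a fixed number of marginals on $n$ points and costs in $[0,1]$. The answer is governed by
$$K=\min\{e^{1/\varepsilon},n\}\,\log^2 n .$$
Fix $\eta\in(0,1)$ and take the additive accuracy to be a small multiple of $\min\{1,\eta\varepsilon\log\log n\}$. We give an algorithm running in time $\exp(K^{1+o(1)})$. Under the exponential time hypothesis (ETH), time $\exp(K^{1-\eta})$ is impossible, provided that two of the factors each involve at least two marginals and that $\varepsilon$ varies regularly with $n$. The relaxation can therefore be much harder than both problems it interpolates. At accuracy $1/\log n$, one is solvable in polynomial time and the other in quasi-polynomial time, whereas $\varepsilon=1/\log n$ is NP-hard and, under ETH, needs time $\exp(n^{1-o(1)})$.

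## 1 Introduction

Multi-marginal optimal transport (MMOT) with a fixed number of marginals is a linear program of polynomial size. Requiring the coupling to be a tensor product of smaller couplings gives the non-convex factored problem F-MMOT, which contains CO-Optimal transport (COOT) [16]. Tran et al. [18] proposed to penalize the distance to factorization instead. Their relaxation, MMOT-DC, tends to MMOT as the weight $\varepsilon$ tends to $0$, and to F-MMOT as $\varepsilon\to\infty$. They treat it by a difference of convex (DC) algorithm, report that initialization matters, and suggest starting from small $\varepsilon$. They give no global guarantee and leave more efficient algorithms to future work.

Several neighbouring questions have been studied. Complexity bounds for MMOT concern either convex solvers [13] or a growing number of marginals [2]. Wu and Blei [19] study an entropic relaxation of mean-field inference with a multi-marginal Sinkhorn algorithm. Other entropy optimization problems are known to be NP-hard [6, 12].

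The closest results concern constraint satisfaction. Aaronson, Impagliazzo and Moshkovitz [1] showed that approximating two-prover games with independent questions takes time $\exp(\log^{2\pm o(1)}n)$ under ETH; see also [9]. Fotakis, Lampis and Paschos [8] found the trade-off between density and running time for Boolean problems, and Manurangsi and Raghavendra [14] gave density-dependent algorithms for large alphabets. In those works the density is a property of the input. In MMOT-DC the optimizer chooses how concentrated the coupling is. To our knowledge, neither a global approximation scheme nor a running time lower bound in terms of $\varepsilon$ was known for it.

**Contributions.** We give a global approximation scheme for every grouping of a fixed number of marginals (Theorem 3.2). Under ETH, we prove a matching lower bound for every grouping that has two non-singleton groups (Theorem 3.3). All other groupings give convex problems. At the accuracy stated in the abstract, the two bounds agree for every regular choice of $\varepsilon(n)$, including the constant $1$ in $e^{1/\varepsilon}$. For $n^{-1/2}\le\varepsilon=o(1/\log\log n)$ and accuracy a small multiple of $\varepsilon$, the lower bound already holds for the squared-difference COOT cost used in [18] (Theorem 3.5).

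## 2 Preliminary knowledge

**Notations.** Logarithms are natural, and $H(P)=\langle P,\log P\rangle$ is the negative entropy. We fix a partition $\mathcal T=(\mathcal T_m)_{m=1}^M$ of $(1,\dots,N)$ into $M\geq2$ tuples. Constants in $O(\cdot)$ may depend on $N$.

An instance consists of histograms $\mu_1,\dots,\mu_N$ on $[n]$, with $n\ge3$, and an explicitly given cost tensor $C$ with entries in $[0,1]$. All data are rational. Our upper bounds omit a factor polynomial in the input length.

We write an index as $x=(x_1,\dots,x_M)$ with $x_m\in\mathcal X_m=[n]^{\mathcal T_m}$, and $x_{-m}$ for $x$ without $x_m$. The marginal of a tensor $P$ on $\mathcal X_m$ is its *block marginal* $P_m$, and $P_{\#\mathcal T}=P_1\otimes\dots\otimes P_M$. The set of couplings of all the histograms is $U(\mu)$. The set of couplings of those indexed by $\mathcal T_m$ is $U_m$. Throughout, $u=e^{-1/\varepsilon}$.

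**Relaxed factored MMOT.** The problem of [18] is
$$V_\varepsilon=\min_{P\in U(\mu)}F(P),\qquad F(P)=\langle C,P\rangle+\varepsilon\,\mathrm{KL}(P\,|\,P_{\#\mathcal T}).$$
Thus $V_0$ is the MMOT value. The F-MMOT value $V_\infty$ is the minimum of $\langle C,\otimes_mQ_m\rangle$ over $Q_m\in U_m$.

For a tuple $Q=(Q_m)_m$ of probability tensors, define the convex function
$$G_Q(P)=\langle C,P\rangle+\varepsilon\,\mathrm{KL}(P\,|\otimes_mQ_m)=F(P)+\varepsilon\sum_m\mathrm{KL}(P_m|Q_m).\tag{1}$$
A DC iteration minimizes $G_Q$ over $U(\mu)$, where $Q$ consists of the block marginals of the current iterate. We also use the Gibbs inequality: for probability tensors $P$ and $P'$,
$$\langle C,P\rangle+\varepsilon\,\mathrm{KL}(P|P')\ge-\varepsilon\log\langle e^{-C/\varepsilon},P'\rangle.\tag{2}$$

**ETH and projection games.** Let $|\varphi|$ be the number of variables and clauses of a 3-CNF formula. ETH implies that no deterministic algorithm decides satisfiability in time $2^{o(|\varphi|)}$ [11].

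A *projection game* consists of a bipartite multigraph $(A,B,E)$, label sets $\Sigma_A,\Sigma_B$, and maps $\pi_e:\Sigma_A\to\Sigma_B\cup\{\bot\}$. A labelling satisfies an edge $e$ if $\pi_e$ sends the left label to the right label. The *value* of the game is the largest fraction of edges satisfied by one labelling.

**Theorem 2.1** (Moshkovitz and Raz [15, Theorem 11]; see also [17, Theorem 2.2]). *Given $\varphi$ and $s\in(0,1)$, possibly depending on $|\varphi|$, one can construct a biregular projection game with $|\varphi|^{1+o(1)}\mathrm{poly}(1/s)$ vertices, degrees $\mathrm{poly}(1/s)$ and $2^{\mathrm{poly}(1/s)}$ labels, in time polynomial in these bounds. Its value is $1$ if $\varphi$ is satisfiable and at most $s$ otherwise.*

## 3 Complexity of relaxed factored MMOT

### 3.1 Motivation

Since costs lie in $[0,1]$, comparison with a product coupling shows that a minimiser satisfies $\mathrm{KL}(P|P_{\#\mathcal T})\le1/\varepsilon$. This budget allows it to concentrate on an event whose probability under $P_{\#\mathcal T}$ is about $e^{-1/\varepsilon}$. Such an event hardly affects the F-MMOT objective, but it can determine the relaxed one. Detecting it by sampling takes about $e^{1/\varepsilon}$ samples. The first item below explains why this growth stops at $n$. The proofs are collected in the Appendix.

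**Proposition 3.1** (Preliminary properties). *Let $\varepsilon>0$.*

1. *Some minimiser of $F$ has at most $Nn$ nonzero entries in each block marginal.*
2. *We have $0\le V_\varepsilon-V_0\le M\varepsilon\log(Nn)$ and $0\le V_\infty-V_\varepsilon\le 1/(8\varepsilon)$.*
3. *If at most one tuple of $\mathcal T$ has two or more elements, then $F$ is convex on $U(\mu)$.*

### 3.2 Matching upper and lower bounds

**Theorem 3.2** (Global approximation). *For $\varepsilon>0$ and $\delta\in(0,1]$, a deterministic algorithm finds $P\in U(\mu)$ with $F(P)\le V_\varepsilon+\delta$ in time*
$$\exp\Big(O\big(\min\{e^{1/\varepsilon}\delta^{-2}\log^2n,\ \ n\log(n+\varepsilon/\delta)\}\big)\Big).$$

For the lower bound, we let the penalty depend on $n$.

**Definition 3.1** (Regular schedule). Given positive rationals $\varepsilon(n)$, put
$$K(n)=\min\{e^{1/\varepsilon(n)},n\}\log^2n.$$
The schedule is *regular* if $\varepsilon(n)$ is computable in time $\mathrm{poly}(n)$ and $\log K(2n)/\log K(n)\to1$.

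**Theorem 3.3** (Lower bound). *There is an absolute constant $c>0$ with the following property. Assume ETH, and suppose that two tuples of $\mathcal T$ each have at least two elements. Fix a regular schedule and a rational $\eta\in(0,1)$. Then no deterministic algorithm running in time $\exp(O(K(n)^{1-\eta}))$ estimates $V_{\varepsilon(n)}$ within*
$$\delta(n)=c\min\{1,\ \eta\,\varepsilon(n)\log\log n\}.$$
*This holds even for uniform histograms and costs in $\{0,1\}$.*

At the same accuracy, Theorem 3.2 gives time $\exp(O(K\log^2K))$. Indeed, if $e^{1/\varepsilon}\le n$, then $1/\delta=O(1+1/\varepsilon)=O(\log K)$. Otherwise $\varepsilon/\delta=O(1)$ and the second bound applies.

Table 1 lists three regimes. Here and below, $\tau>0$ is fixed and schedules are rounded to rationals.

| Penalty $\varepsilon$ | Order of the accuracy | Logarithm of the running time |
|---|---|---|
| constant or larger | $1$ | $(\log n)^2$ |
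| $1/(\tau\log\log n)$ | $1$ | $(\log n)^{2+\tau}$ |
| $1/(\tau\log n)$ | $\log\log n/\log n$ | $n^{\min\{\tau,1\}}$ |

*Table 1. Under ETH, the last column is correct up to a power between $1-\eta$ and $1+o(1)$. The constant in the accuracy depends on $\eta$ and the schedule.*

**Corollary 3.4** (The relaxation is harder than its endpoints). *Let $\mathcal T$ be as in Theorem 3.3. At accuracy $1/\log n$:*

1. *$V_0$ is computable in polynomial time, and $V_\infty$ in time $\exp(O(\log^4n))$.*
2. *Estimating $V_{1/\log n}$ is NP-hard. Under ETH, it cannot be done in time $\exp(n^{1-\eta})$ for any fixed $\eta>0$.*

### 3.3 COOT revisited

The hardness also appears for structured costs. Let $N=4$ and $\mathcal T=((1,2),(3,4))$, and consider
$$C_{i,j,k,l}=|X_{i,k}-Y_{j,l}|^2.\tag{3}$$

**Theorem 3.5** (Squared-difference costs). *There is an absolute constant $c'>0$ with the following property. Assume ETH. Fix a rational $\eta\in(0,1)$ and a regular schedule with $n^{-1/2}\le\varepsilon(n)=o(1/\log\log n)$. Then no deterministic algorithm running in time $\exp(O(K(n)^{1-\eta}))$ estimates $V_{\varepsilon(n)}$ within $c'\varepsilon(n)$ for uniform histograms and costs (3) with $X,Y\in\{0,\frac12,1\}^{n\times n}$.*

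Again, Theorem 3.2 attains this accuracy in time $\exp(O(K\log^2K))$.

## 4 Numerical solution

The algorithm builds a list of initializations such that a single DC iteration, started from one of them, is globally near-optimal.

The first list uses exhaustive sampling followed by linear programming, a scheme due to Arora, Karger and Karpinski [4] and extended in [8]. What we sample are the Sinkhorn scaling vectors of an optimal tensor. They are tested only against the kernel $w=e^{-C/\varepsilon}$, whose entries lie in $[u,1]$. This gives a single factor $e^{1/\varepsilon}$ for any number of blocks.

For a tuple $\beta$ of nonnegative tensors $\beta_m$ on $\mathcal X_m$, define
$$(W_m\beta_m)(x_{-m})=\sum_{x_m}w(x)\beta_m(x_m),$$
$$h_m[\beta](x_m)=\sum_{x_{-m}}w(x)\prod_{l\ne m}\beta_l(x_l),\qquad Z[\beta]=\langle w,\otimes_m\beta_m\rangle .$$
We write $a\approx_\gamma b$ when $e^{-\gamma}b\le a\le e^\gamma b$ entrywise.

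---

**Algorithm 1.** Global approximation of MMOT-DC.

**Input.** Cost $C$, histograms $\mu$, penalty $\varepsilon$, accuracy $\delta$.

**Output.** A tensor $P\in U(\mu)$.

1. Build whichever of the following lists has the smaller size bound.

   (a) *Sampling list.* Set $\gamma=\delta/(24M^3(1+\varepsilon))$, and let the integer $k$ be a sufficiently large constant times $e^{1/\varepsilon}\delta^{-2}\log n$. Consider every tuple $\hat\alpha$ in which each $\hat\alpha_m$ is the empirical measure of $k$ points of $\mathcal X_m$. Put $\hat h_m=h_m[\hat\alpha]$ and $\hat Z=Z[\hat\alpha]$. For each $m$, solve the linear program
   $$\max_{Q_m\in U_m}\langle Q_m,\log\hat h_m\rangle\quad\text{subject to}\quad W_m(\hat ZQ_m/\hat h_m)\approx_{2M\gamma}W_m\hat\alpha_m.\tag{4}$$
   If all $M$ programs are feasible, add their tuple of solutions to the list.

   (b) *Sparse list.* Set $k'=\lceil2MNn\varepsilon/\delta\rceil$. List all tuples $Q$ in which each $Q_m$ is the normalization of a nonzero tensor that has entries in $\{0,\dots,k'\}$ and at most $Nn$ nonzero entries.

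2. For each listed $Q$, minimize $G_Q$ over $U(\mu)$ within $\delta/2$. Discard $Q$ if the minimum is infinite.

3. Return the tensor with the smallest objective value found in step 2.

---

## 5 Hard instances

We now describe the instances behind Theorem 3.3. The first lemma puts Theorem 2.1 in a convenient form.

**Lemma 5.1** (Regular games). *There are a constant $c_1\ge1$ and a function $g(z)=z^{1+o(1)}$ with the following property. Let $1/s\ge2$ be an integer and let $\Gamma=s^{-c_1}$. Given $\varphi$ and an integer $t\ge g(|\varphi|)\Gamma$, one can construct in time $\mathrm{poly}(t,2^\Gamma)$ a projection game such that:*

- *its graph is simple and $D$-regular, with $D\le\Gamma$ and $t$ vertices on each side;*
- *each label set has at most $2^\Gamma$ elements;*
- *its value is $1$ if $\varphi$ is satisfiable and at most $s$ otherwise.*

*The degree and the label sets do not depend on $t$.*

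Next we merge vertices into groups. This is the partition form of birthday repetition [1, 17]. We need it at an arbitrary density $\lambda$, which will usually be far below $1$.

**Lemma 5.2** (Grouping). *Suppose $t=vk$ with $v\ge D$, and put $\lambda=kD/v$. In polynomial time, one can split each side of the graph into $v$ groups of size $k$ so that*
$$v^2\sum_{y,y'}\nu_{y,y'}^2\le1+3/\lambda,$$
*where $\nu_{y,y'}$ is the fraction of edges that join left group $y$ to right group $y'$.*

**The cost tensor.** Take an integer $q\ge2^{k\Gamma}$ and set $n=vq$. Identify $[n]$ with $[v]\times\mathbb Z_q$, and use uniform histograms. For each group, fix a surjection from $\mathbb Z_q$ onto its labellings.

Choose two coordinates $(y_1,r_1),(y_2,r_2)$ in one tuple of $\mathcal T$, and two coordinates $(y_3,r_3),(y_4,r_4)$ in another. Read $r_2-r_1$ as a labelling of left group $y_1$, and $r_4-r_3$ as a labelling of right group $y_3$. Set $C=0$ if at least one edge joins these two groups and all such edges are satisfied. Set $C=1$ otherwise. The cost ignores any remaining coordinates.

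**Proposition 5.3** (Gap). *If the game has value $1$, then*
$$V_\varepsilon\le\min\{\varepsilon\log(1+3/\lambda),\ 3/\lambda\}.$$
*If it has value at most $s$, then*
$$V_\varepsilon\ge-\varepsilon\log\big(u+(1-u)s\lambda\big).$$

The two bounds separate once $s$ is small and $u\ll\lambda\ll1/s$. A group can hold nearly $\log n$ vertices. The tensor therefore encodes a game on $t=k^2D/\lambda\approx e^{1/\varepsilon}\log^2n$ vertices, until $v$ approaches $n$. This is where $K$ comes from.

## 6 Discussion and conclusion

Although MMOT-DC lies between MMOT and F-MMOT in value, under ETH its computational cost can far exceed both. At the accuracies considered here, no global solver improves the exponent of Algorithm 1 by a fixed power of $K$. This also bears on warm starts: solving the intermediate problems of an increasing penalty sequence globally can cost much more than solving the last one. These are worst-case statements, and they do not predict how the DC algorithm behaves on typical data.

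Two questions remain open. First, Theorem 3.3 gives constant accuracy only when $\varepsilon=\Omega(1/\log\log n)$. Some shrinking of the accuracy is necessary, since by Proposition 3.1 linear programming achieves accuracy $M\varepsilon\log(Nn)$. We do not determine the complexity at constant accuracy for $1/\log n\lesssim\varepsilon\ll1/\log\log n$. Second, for the costs (3) we have no matching lower bound outside the range of Theorem 3.5.

## A Appendix

**Proof of Proposition 3.1.** For item 1, we use the support reduction familiar from cardinality bounds in information theory. Write a minimiser as $P(x)=P_1(x_1)\kappa(x_{-1}|x_1)$. Consider the nonnegative tensors $a$ supported in $\operatorname{supp}P_1$ for which $a\kappa\in U(\mu)$. They form a nonempty polytope defined by $Nn$ equations. On this polytope,
$$F(a\kappa)=\langle C,a\kappa\rangle+\varepsilon\sum_{x_1}a(x_1)H(\kappa(\cdot|x_1))-\varepsilon\sum_{m\ge2}H((a\kappa)_m)$$
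is concave in $a$. It is therefore minimized at a vertex, which has at most $Nn$ nonzero entries. The resulting minimiser of $F$ has its support inside that of $P$. Repeating the argument for blocks $2,\dots,M$ thus preserves the bounds already obtained.

For item 2, the inequalities $V_0\le V_\varepsilon\le V_\infty$ are in [18]. An optimal vertex $P$ of the MMOT linear program has at most $Nn$ nonzero entries. Hence
$$\mathrm{KL}(P|P_{\#\mathcal T})=H(P)-\sum_mH(P_m)\le M\log(Nn).$$
For any $P\in U(\mu)$, inequality (2) and Hoeffding's lemma give
$$F(P)\ge\langle C,P_{\#\mathcal T}\rangle-\frac1{8\varepsilon}\ge V_\infty-\frac1{8\varepsilon}.$$

For item 3, suppose that every tuple other than $\mathcal T_m$ is a singleton. Then $H(P_l)$ is constant on $U(\mu)$ for $l\ne m$. The remaining term $H(P)-H(P_m)$ is a negative conditional entropy, which is convex. ∎

**Proof of Theorem 3.2.** Since $F\le G_Q$ by (1), it suffices to show that each list contains a tuple $Q$ with $\min_{U(\mu)}G_Q\le V_\varepsilon+\delta/2$, and then to bound the running time.

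*The sparse list.* Let $P^*$ be the minimiser from Proposition 3.1, and let $Q_m$ be the normalization of $\lceil k'P^*_m\rceil$. This tuple is listed, and $P_m^*\le(1+Nn/k')Q_m$. By (1),
$$G_Q(P^*)\le V_\varepsilon+\varepsilon MNn/k'\le V_\varepsilon+\delta/2 .$$
The list has at most $(n^N(k'+1))^{MNn}=\exp(O(n\log(n+\varepsilon/\delta)))$ members.

We treat the sampling list in four steps.

*Step 1: scaling form.* A minimiser $P^*$ also minimizes $\langle C,P\rangle+\varepsilon H(P)$ among tensors with block marginals $P_m^*$. By the scaling form of entropic MMOT [5], there are probability tensors $\alpha_m$ such that
$$P^*=w\cdot(\otimes_m\alpha_m)/Z,\qquad Z=Z[\alpha].$$
With $h_m=h_m[\alpha]$, we have $P_m^*=\alpha_mh_m/Z$. Substituting into $F$ gives
$$V_\varepsilon=\varepsilon(M-1)\log Z-\varepsilon\sum_m\langle P_m^*,\log h_m\rangle.\tag{5}$$

*Step 2: sampling.* Let $\hat\alpha_m$ be the empirical measure of $k$ independent samples from $\alpha_m$. Each entry of $W_m\hat\alpha_m$ is an average of independent variables in $[u,1]$. We bound the probability that its relative error exceeds $\gamma/2$.

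- If $\varepsilon\le1$, the Chernoff bound gives $2\exp(-k\gamma^2u/12)$.
- If $\varepsilon>1$, then $1-u\le1/\varepsilon$, and Hoeffding's inequality gives $2\exp(-k\gamma^2\varepsilon^2u^2/2)$.

In both cases the exponent is $-\Omega(k\delta^2u)$. A union bound over at most $Mn^N$ entries shows that some enumerated tuple satisfies $W_m\hat\alpha_m\approx_\gamma W_m\alpha_m$ for every $m$. Fix this tuple.

Replacing one factor at a time shows that, for any nonnegative tuples $\beta,\beta'$,
$$W_l\beta_l\approx_aW_l\beta_l'\ \text{ for all }l\quad\Longrightarrow\quad h_m[\beta]\approx_{(M-1)a}h_m[\beta'],\quad Z[\beta]\approx_{Ma}Z[\beta'].\tag{6}$$
In particular, $\hat h_m\approx_{(M-1)\gamma}h_m$ and $\hat Z\approx_{M\gamma}Z$.

*Step 3: the linear programs.* We have $\hat ZP_m^*/\hat h_m\approx_{(2M-1)\gamma}\alpha_m$, so $P_m^*$ is feasible in (4). Let $Q_m$ be the solution selected by the algorithm. Put $\zeta=2M^2\gamma$ and
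$$\Phi(x)=\varepsilon(M-1)\log\hat Z-\varepsilon\sum_m\log\hat h_m(x_m).$$
Optimality in (4), together with (5), gives
$$\langle\Phi,\otimes_mQ_m\rangle\le\langle\Phi,\otimes_mP_m^*\rangle\le V_\varepsilon+\varepsilon\zeta.\tag{7}$$
Moreover $\Phi\ge-(M-1)$, because $\hat Z\ge u$ and $\hat h_m\le1$.

*Step 4: a feasible coupling.* Set $\beta_m=\hat ZQ_m/\hat h_m$ and $R=w\cdot(\otimes_m\beta_m)/\hat Z$. On the support of $R$,
$$C+\varepsilon\log\frac{R}{\otimes_mQ_m}=\Phi .$$
By (4) and (6), $R_m=Q_mh_m[\beta]/\hat h_m\approx_\zeta Q_m$. Thus the total mass $r$ of $R$ satisfies $r\approx_\zeta1$, and
$$G_Q(R/r)\le\langle\Phi,R/r\rangle+\varepsilon\zeta.$$

We repair the marginals by a rank-one correction, as in [3, 13]. Let
$$\theta=1-e^{-2\zeta}r\in[1-e^{-\zeta},\,3\zeta],\qquad\Delta_m=(Q_m-e^{-2\zeta}R_m)/\theta .$$
Each $\Delta_m$ is a probability tensor, and $\Delta_m\le\frac{1-e^{-3\zeta}}{1-e^{-\zeta}}Q_m\le3Q_m$. Hence $\Delta=\otimes_m\Delta_m$ satisfies $G_Q(\Delta)\le1+\varepsilon M\log3$.

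The tensor $P=(1-\theta)R/r+\theta\Delta$ has block marginals $Q_m$, so it lies in $U(\mu)$. Since $\Phi$ is a sum of functions of single blocks, $\langle\Phi,P\rangle=\langle\Phi,\otimes_mQ_m\rangle$. Convexity of $G_Q$ and (7) now give
$$\begin{aligned}G_Q(P)&\le\langle\Phi,P\rangle+\varepsilon\zeta+\theta\big(1+\varepsilon M\log3-\langle\Phi,\Delta\rangle\big)\\&\le V_\varepsilon+2\varepsilon\zeta+3M\zeta(1+\varepsilon\log3)\\&\le V_\varepsilon+6M\zeta(1+\varepsilon)=V_\varepsilon+\delta/2 .\end{aligned}$$
The number of enumerated tuples is at most $n^{Nk}=\exp(O(e^{1/\varepsilon}\delta^{-2}\log^2n))$.

*Running time.* Each list entry requires at most $M$ linear programs and one convex minimization over a rational polytope. These take polynomial time [10]. To make the constraints of (4) rational, perturb $C$ within $[0,1]$ by at most $\delta/10$ so that $w$ is rational, and decrease $\gamma$ slightly so that $e^\gamma$ is rational. Logarithms are evaluated to sufficient precision. The resulting errors are absorbed by dividing $\delta$ by a constant, and the additional bit lengths are absorbed in the stated bound. ∎

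**Proof of Lemma 5.1.** Apply Theorem 2.1 with soundness $s/4$, and let $d_A,d_B$ be the two degrees. Each of the three operations below preserves value $1$.

*Equal sides.* Replace each left vertex by $d_A$ copies and each right vertex by $d_B$ copies. Reproduce each edge between all copies of its endpoints. Both sides now have $|E|$ vertices of degree $d_Ad_B$. The value is unchanged, as one sees by giving each original vertex the label of a random copy. Edge multiplicities are at most $d_A$.

*No parallel edges.* Let $p$ be the least prime that is at least $\max\{d_A,16/s^2\}$. Give parallel edges distinct numbers $c_e\in\mathbb F_p$. Replace each vertex by copies indexed by $\mathbb F_p^2$. Reproduce $e$ between the left copy $(a,b)$ and the right copy $(a',b')$ whenever $b+b'=aa'+c_e$. The new graph is simple and regular.

The copies of one edge form a $p$-regular graph. In it, two distinct left vertices have one common neighbour if their first coordinates differ, and none otherwise. Its Gram matrix is thus $pI+J_{p^2}-I_p\otimes J_p$, where $J$ denotes an all-ones matrix. Its second singular value is therefore $\sqrt p$.

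Fix a labelling. Let $S_\beta$ be the set of left copies whose label $\pi_e$ sends to $\beta$, and let $T_\beta$ be the set of right copies labelled $\beta$. By the expander mixing lemma and the Cauchy–Schwarz inequality, the satisfied fraction of the $p^3$ copies of $e$ is at most
$$\sum_\beta\frac{|S_\beta||T_\beta|}{p^4}+\frac{\sqrt p}{p^3}\sum_\beta\sqrt{|S_\beta||T_\beta|}\ \le\ \sum_\beta\frac{|S_\beta||T_\beta|}{p^4}+\frac1{\sqrt p}.$$
The last sum is the probability that $e$ is satisfied when each vertex takes the label of an independent random copy. Averaging over $e$ shows that the value increases by at most $s/4$.

*Prescribed size.* We now have a simple $D$-regular game with $D=\mathrm{poly}(1/s)$ and $t_0\le|\varphi|^{1+o(1)}\mathrm{poly}(1/s)$ vertices on each side. Given $t\ge4t_0/s$, take $\lfloor(t-D)/t_0\rfloor$ disjoint copies of it. Between $D$ and $2t_0$ vertices remain on each side. Join them by a $D$-regular circulant graph whose projections all equal one constant label. This part holds at most a fraction $2t_0/t\le s/2$ of the edges. For unsatisfiable $\varphi$, the value is therefore at most $s$. Taking $c_1$ large enough gives the stated bounds. ∎

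**Proof of Lemma 5.2.** Identify each side with $[k]\times\mathbb Z_v$. Put vertex $(i,z)$ in group $z+\sigma_i$, where the shifts $\sigma_i\in\mathbb Z_v$ are uniform and independent, with separate shifts for the two sides. Every group has size $k$. Two distinct vertices on one side share a group with probability at most $1/v$.

The sum $\sum\nu_{y,y'}^2$ is the probability that two independent uniform edges join the same pair of groups. The graph is simple, so the two edges are equal, share exactly one endpoint, or are disjoint. These three cases give
$$\mathbb E\sum_{y,y'}\nu_{y,y'}^2\le\frac1{|E|}+\frac{2D}{v|E|}+\frac1{v^2}.$$
Since $|E|=\lambda v^2$ and $D\le v$, the required bound holds in expectation. The method of conditional expectations fixes the $2k$ shifts deterministically in polynomial time. ∎

**Proof of Proposition 5.3.** Suppose that some labelling satisfies every edge. Let $a(y),b(y)\in\mathbb Z_q$ encode its restrictions to the left and right groups. Draw $(y_1,y_3)$ from $\nu$. Draw $r_1,r_3$ and all unused coordinates independently and uniformly, and set
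$$(y_2,r_2)=(y_1,\,r_1+a(y_1)),\qquad(y_4,r_4)=(y_3,\,r_3+b(y_3)).$$
Each group meets $kD$ edges, so $\nu$ has uniform marginals. The resulting tensor $P$ is therefore admissible, and its cost is zero. By Jensen's inequality and Lemma 5.2,
$$\mathrm{KL}(P|P_{\#\mathcal T})=\sum\nu_{y,y'}\log(v^2\nu_{y,y'})\le\log(1+3/\lambda).$$

Alternatively, draw $y_1,y_3$ independently and uniformly. The penalty then vanishes. The cost is the fraction of pairs with $\nu_{y,y'}=0$, which is at most
$$v^{-2}\sum(v^2\nu_{y,y'}-1)^2=v^2\sum\nu_{y,y'}^2-1\le3/\lambda.$$

Now suppose that the value is at most $s$, and let $P\in U(\mu)$. Under $P_{\#\mathcal T}$, the pairs $(y_1,r_2-r_1)$ and $(y_3,r_4-r_3)$ are independent, and $y_1,y_3$ are uniform. Label each left group $y$ independently according to the law of $r_2-r_1$ given $y_1=y$, and treat the right groups likewise.

Then $v^2P_{\#\mathcal T}(C=0)$ is the expected number of pairs of groups that have cost zero under this random labelling. Every such pair contains a satisfied edge, and different pairs contain different edges. Hence
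$$P_{\#\mathcal T}(C=0)\le s|E|/v^2=s\lambda.$$
Applying (2) with $P'=P_{\#\mathcal T}$ completes the proof. ∎

**Proof of Theorem 3.3.** Let $\varphi$ be a sufficiently large formula.

*Parameters.* Let $n=2^\ell$ be the least power of two with $K(n)^{1-\eta/2}\ge|\varphi|$. It suffices to make this comparison within a factor of two. By regularity,
$$K^{1-\eta/2}=|\varphi|^{1+o(1)}.\tag{8}$$
Set
$$s=1/\lfloor\ell^{\eta/(20c_1)}\rfloor,\qquad k=\lfloor\ell^{1-\eta/10}\rfloor,\qquad q_0=2^{k\Gamma}.$$
Then $1/s\le\Gamma\le\ell^{\eta/20}$ and $q_0=n^{o(1)}$. With $D$ from Lemma 5.1, choose a power of two $v\in[v^*/4,v^*]$, where
$$v^*=\min\{kD\sqrt s/u,\ n/q_0\}.$$
Put $q=n/v\ge q_0$ and $t=vk$. Since $kD\sqrt s$ is at most polylogarithmic in $n$, we have $v^*\ge kD\sqrt s$. Consequently $v\ge D$, and
$$u/\sqrt s\le\lambda\le4/\sqrt s.\tag{9}$$

For large $\ell$ we have $k^2\sqrt s\ge\ell^{2-\eta/4}$, so
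$$t\ge\tfrac14\min\{e^{1/\varepsilon}\ell^{2-\eta/4},\ n^{1-o(1)}\}\ge\tfrac14K^{1-\eta/8}.$$
By (8), $g(|\varphi|)\Gamma\le K^{1-\eta/2+\eta/20+o(1)}\le t$. Both lemmas of Section 5 therefore apply, and the cost tensor can be built in time $\mathrm{poly}(n)$.

*The gap for $\varepsilon\le1$.* By (9), the two bounds of Proposition 5.3 differ by at least
$$-\varepsilon\log\big((u+s\lambda)(1+3/\lambda)\big)\ge-\varepsilon\log(u+10\sqrt s).$$
Let $\omega=\max\{u,s^{1/4}\}$. For small $s$ we have $\omega\le1/e$ and $u+10\sqrt s\le2\omega\le\omega^{1/4}$. The gap is thus at least
$$\tfrac14\min\{1,\tfrac\varepsilon4\log(1/s)\}.$$

*The gap for $\varepsilon>1$.* If $\varphi$ is satisfiable, then $V_\varepsilon\le3/\lambda\le3e\sqrt s$. Otherwise, since $\varepsilon(e^{1/\varepsilon}-1)\le2$,
$$V_\varepsilon\ge1-\varepsilon\log\big(1+(e^{1/\varepsilon}-1)s\lambda\big)\ge1-2s\lambda\ge1-8\sqrt s .$$
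For small $s$, the gap is at least $1/4$.

*Conclusion.* For large $n$ we have $\log(1/s)\ge\frac{\eta}{40c_1}\log\log n$. With $c=1/(2000c_1)$, the gap exceeds $3\delta(n)$ in both cases. An estimate within $\delta(n)$ therefore decides whether $\varphi$ is satisfiable.

Since $\mathrm{poly}(n)\le\exp(O(\sqrt K))$, the hypothesized algorithm would do this in total time $\exp(O(K^{\max\{1/2,\,1-\eta\}}))$. By (8), this is $2^{o(|\varphi|)}$, contradicting ETH. ∎

**Proof of Corollary 3.4.** The value $V_0$ is that of a linear program. For $V_\infty$, apply Theorem 3.2 with $\varepsilon=\lceil\log n\rceil$ and $\delta=1/(2\lceil\log n\rceil)$, then use item 2 of Proposition 3.1.

For $\varepsilon=1/\log n$, we have $K=n^{1+o(1)}$, and the accuracy in Theorem 3.3 eventually exceeds $1/\log n$. This gives the ETH bound. By (8), $n=\mathrm{poly}(|\varphi|)$, so the same reduction runs in polynomial time and proves NP-hardness. ∎

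**Proof of Theorem 3.5.** Apply Lemma 5.1 with $s=1/2$, leaving $t$ to be chosen. The degree and the numbers of labels are then bounded by absolute constants. Put
$$\Omega=\Sigma_B\cup\{\bot\},\qquad a=|\Sigma_A|+|\Sigma_B|,\qquad b=D2^{|\Omega|},\qquad\kappa=2^{-|\Omega|-2}.$$

*A set system.* We use a partition gadget of the kind used in [7]. The universe consists of the $bt$ pairs $(e,T)$ with $e\in E$ and $T\subseteq\Omega$. For a left vertex $y$ with label $\alpha$, and a right vertex $y'$ with label $\beta$, define
$$S_{y,\alpha}=\{(e,T):y\in e,\ \pi_e(\alpha)\in T\},\qquad S_{y',\beta}=\{(e,T):y'\in e,\ \beta\notin T\}.$$
There are $at$ indexed sets, each of size $b/2$. If $\varphi$ is satisfiable, the $2t$ sets of a satisfying labelling partition the universe.

Suppose $\varphi$ is unsatisfiable. Choose any $2t$ of the indexed sets, and let $f(e,T)$ count the chosen sets that contain $(e,T)$. Consider an edge with $f(e,\cdot)\equiv1$. Taking $T=\emptyset$ and $T=\Omega$ shows that each endpoint has exactly one chosen label, say $\alpha$ and $\beta$. Taking $T=\{\pi_e(\alpha)\}$ shows that $\pi_e(\alpha)=\beta$.

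One labelling therefore satisfies all such edges, so they make up at most half of $E$. Since $\sum(f-1)=0$, the number of uncovered elements is $\frac12\sum|f-1|\ge|E|/4$. Thus any $2t$ sets cover at most a fraction $1-\kappa$ of the universe.

*The matrices.* Both matrices have $at$ rows and $bt$ columns. Index the rows of $Y$ by the sets $S_j$ and its columns by the universe. Put $Y_{j,l}=\frac12$ if $l\in S_j$, and $Y_{j,l}=1$ otherwise.

Call the first $2t$ rows of $X$ *active*, and partition its columns into blocks $B_1,\dots,B_{2t}$ of size $b/2$. In an active row, put $X_{i,k}=\frac12$ if $k\in B_i$, and $X_{i,k}=0$ otherwise. Fill the other rows with $1$. Use uniform histograms, and write $\theta=2/a$ and $\rho=1/(2t)$.

*The satisfiable case.* Choose a row permutation $\sigma$ that sends the active rows to a partition of the universe. Choose a column permutation $\sigma'$ with $\sigma'(B_i)=S_{\sigma(i)}$ for every active $i$.

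Draw $i$ uniformly. Draw $k$ uniformly from $B_i$ if $i$ is active, and from all columns otherwise. Set $j=\sigma(i)$ and $l=\sigma'(k)$. All four marginals are uniform, and the KL term equals $\theta\log(1/\rho)$. Active rows have cost zero, and every other row has expected cost $\rho/4$. Hence
$$V_\varepsilon\le\theta\varepsilon\log(1/\rho)+\rho/4.\tag{10}$$

*The unsatisfiable case.* Let $P$ be admissible. The event that $i$ is active has probability $\theta$ under both $P$ and $P_1\otimes P_2$. Let $Q'$ be the latter measure conditioned on this event. By the chain rule for KL, the nonnegativity of the inactive contribution, and (2),
$$F(P)\ge-\theta\varepsilon\log\langle e^{-C/\varepsilon},Q'\rangle .$$
Under $Q'$, the events $k\in B_i$ and $l\in S_j$ each have probability $\rho$. The cost is $0$, $\frac14$ or $1$ according as both, exactly one or neither of them occur.

The probability that both occur is bilinear in $(P_1,P_2)$. By Birkhoff's theorem, it is at most
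$$\max_{\sigma,\sigma'}\ \frac1{2t\cdot bt}\sum_{i=1}^{2t}|\sigma'(B_i)\cap S_{\sigma(i)}|\le(1-\kappa)\rho,$$
where the last inequality holds because the sets $\sigma'(B_i)$ are disjoint. Therefore
$$V_\varepsilon\ge\theta\varepsilon\log(1/\rho)-\theta\varepsilon\log\big(1-\kappa+2u^{1/4}+u/\rho\big).\tag{11}$$

*Parameters.* Choose $n$ as in the proof of Theorem 3.3, but among the numbers $ab2^\ell$. Then (8) still holds. Let $\Lambda=\min\{e^{1/\varepsilon},n\}$. The assumption $\varepsilon=o(1/\log\log n)$ gives $K=\Lambda^{1+o(1)}$.

Choose a power of two $t\in[\Lambda/(4\log\Lambda),\,\Lambda/\log\Lambda]$. For large $\varphi$, this meets the size requirement of Lemma 5.1, and both $at$ and $bt$ divide $n$. Moreover $u\to0$ and $u/\rho\le2/\log\Lambda\to0$. Since $\varepsilon\ge n^{-1/2}$, we also have
$$\rho/\varepsilon\le\max\{2\log^2\Lambda/\Lambda,\ 2\log n/\sqrt n\}\to0 .$$
The gap between (10) and (11) is thus at least $(\theta\kappa-o(1))\varepsilon$, and $\theta\kappa$ is bounded below by an absolute positive constant.

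Finally, repeat the rows and columns evenly to obtain $n\times n$ matrices. This leaves $V_\varepsilon$ unchanged. Indeed, forgetting the copy numbers preserves the cost and cannot increase the KL term, while drawing them independently and uniformly preserves both.

For small enough $c'$, an estimate within $c'\varepsilon$ therefore decides whether $\varphi$ is satisfiable. The running time calculation is the same as for Theorem 3.3. ∎
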